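# Poll Sets and Complexity Bounds for Bilevel Direct Search with a Strongly Convex Follower

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many directions a bilevel direct search method has to poll. The leader has $n$ unconstrained variables, the follower minimizes a strongly convex function over a fixed compact convex subset of $\mathbb R^m$, and the data are smooth in the leader's variables. Let $n>m$ and let $\varepsilon$ be small. We prove that the smallest fixed poll set which detects descent at every point that is not $\varepsilon$-Clarke stationary has between $n(c/\varepsilon)^m$ and $n(C/\varepsilon)^m$ directions, with $c$ and $C$ independent of $n$, $m$ and $\varepsilon$. With a suitable set of this size, direct search comes within $\varepsilon$ of an $\varepsilon$-stationary point after at most $n^2(C/\varepsilon)^{m+2}$ inexact follower responses. The exponential dependence on $m$ is not special to direct search. For $m\ge3$, every randomized method that learns the follower's feasible set only through responses needs $(c/\varepsilon)^{m-2}$ of them.

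**Key words:** *Leader-follower problem, direct search method, poll set, Clarke stationary point, lower bound*

## 1 Introduction

In a leader-follower problem, the leader announces a decision $x\in\mathbb R^n$ and the follower replies with an optimal decision $y(x)\in\mathbb R^m$. The leader therefore minimizes a reduced objective $\mathcal F(x)=F(x,y(x))$. When the follower is constrained, $\mathcal F$ has kinks even if both objectives are smooth. At a kink, the descent directions may form a narrow cone, which a method that tries finitely many directions can miss.

Mersha and Dempe [16] applied direct search to such problems, following the nonsmooth analysis of Popović and Teel [17]. Zhang and Lin [23] proposed a distributed version in which the follower is a black box that returns approximate responses. Their convergence proof requires every direction of $\mathbb R^n$ to lie within the *descent aperture* of some poll direction [23, Lemma 4.5]. For an aperture of order $\varepsilon$, this takes at least $(c/\varepsilon)^{n-1}$ directions.

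Later work on nonsmooth bilevel problems uses directions that are dense in the unit sphere, as in [1, 21]. Diouane, Kungurtsev, Rinaldi and Zeffiro [7] treat responses of fixed accuracy, and Cesaroni, Liuzzi and Lucidi [3] treat adaptive accuracy and upper level constraints. The evaluation bounds in [7] concern smooth $\mathcal F$. In that case $n+1$ directions are necessary and sufficient [5], and deterministic direct search takes $O(n^2\varepsilon^{-2})$ evaluations [20, 8].

For general Lipschitz functions, Kornowski and Shamir [13] proved that approaching an approximately Clarke stationary point takes $e^{\Omega(n)}$ queries, even with randomization. The weaker Goldstein stationarity can be reached in polynomially many queries by randomized methods [14], also for bilevel problems [12], but not by deterministic ones [6]. To our knowledge, it was not known whether a low dimensional follower with a general convex feasible set allows direct search to avoid these exponential costs.

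We show that it does. Put $r=\min\{m,n-1\}$. Our results concern an unconstrained leader, a strongly convex follower with a fixed feasible set, and data that are smooth in $x$ (Assumption 2.1). For small $\varepsilon$ they are as follows.

(a) The smallest fixed poll set whose failure certifies $\varepsilon$-stationarity has between $n(c/\varepsilon)^r$ and $n(C/\varepsilon)^r$ elements.

(b) With a suitable poll set, the method of [23] comes within $\varepsilon$ of an $\varepsilon$-stationary point after $n^2(C/\varepsilon)^{r+2}$ inexact responses. For complete polling and the forcing function $t^2$, no other fixed poll set improves this by more than a factor $C^r\log(1/\varepsilon)$.

(c) For $m\ge3$, every randomized method that sees the follower's feasible set only through responses needs $(c/\varepsilon)^{\min\{m-2,\,n-1\}}$ of them. This holds even when both objectives are smooth and known. For fixed $m>n\ge2$, the bound is attained up to logarithmic factors.

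Section 2 describes the model and its local structure. Section 3 constructs the poll sets and states the algorithm. Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 2 The Leader-Follower Problem

### 2.1 The model

Let $n\ge2$ and $m\ge1$. We consider

$$\min_{x\in\mathbb R^n}\ \mathcal F(x):=F(x,y(x)),\qquad y(x):=\arg\min_{y\in\mathcal Y}f(x,y).\tag{2.1}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,t)$ for a closed ball.

**Assumption 2.1** *There is a constant $M\ge1$ such that:*

(i) *$\mathcal Y\subset\mathbb R^m$ is nonempty, compact and convex, and each $f(x,\cdot)$ is continuously differentiable and $1$-strongly convex on $\mathcal Y$;*

(ii) *the Jacobian $J(x,y)$ of $\nabla_yf$ with respect to $x$ exists, has norm at most $M$, and is $M$-Lipschitz on $\mathbb R^n\times\mathcal Y$;*

(iii) *$F$ is differentiable in $x$, and $F$ and $\nabla_xF$ are $M$-Lipschitz on $\mathbb R^n\times\mathcal Y$;*

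(iv) *$\mathcal F(0)-\inf\mathcal F\le M$.*

We denote this class of problems by $\mathcal P(n,m,M)$. Strong convexity is condition (C2) of [23], with $f$ rescaled. No regularity of the boundary of $\mathcal Y$ is assumed. Smoothness of $F$ in $x$ cannot be dropped, since otherwise $F$ could be any Lipschitz function of $x$ alone and the lower bound of [13] would apply.

Throughout, we set

$$r=\min\{m,n-1\},\qquad k=r+1,\qquad K=4M^3,\qquad \sigma=\tfrac1{14}\sqrt{k/n}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $M$ in the upper bounds of Section 4 and Corollary 5.4. Elsewhere in the proofs they are absolute.

**Definition 2.2** *A point $z$ is $\varepsilon$-stationary if the Clarke subdifferential $\partial\mathcal F(z)$ contains a vector of norm at most $\varepsilon$. A point is $(\delta,\varepsilon)$-near-stationary if it is within distance $\delta$ of an $\varepsilon$-stationary point.*

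This is the notion used in [13]. It implies $(\delta,\varepsilon)$-Goldstein stationarity. We use the standard calculus of $\partial\mathcal F$ from [4].

### 2.2 Lipschitz continuity and local structure

Up to second order terms, $\mathcal F$ varies in only $k$ directions around each point. These directions are unknown and change with the point.

**Lemma 2.3** *Under Assumption 2.1, $\mathcal F$ is $K$-Lipschitz. For every $x$ there is a $k$-dimensional subspace $E\subset\mathbb R^n$, with orthogonal projector $P$, such that*

$$|\mathcal F(x+s)-\mathcal F(x+Ps)|\le K|s|^2\qquad\text{for all }s\in\mathbb R^n.\tag{2.2}$$

**Proof.** Add the follower's variational inequalities at two points $x',x''$ and use strong convexity. This gives

$$|y(x'')-y(x')|\le|\nabla_yf(x'',y(x'))-\nabla_yf(x',y(x'))|.\tag{2.3}$$

Hence $y(\cdot)$ is $M$-Lipschitz and $\mathcal F$ is $2M^2$-Lipschitz.

Let $E$ contain $\nabla_xF(x,y(x))$ and the rows of $J(x,y(x))$. Both of these then annihilate $s-Ps$. Put $y'=y(x+Ps)$. For $\xi$ on the segment from $x+Ps$ to $x+s$, the point $(\xi,y')$ is within $2M|s|$ of $(x,y(x))$. Integrating along the segment, we obtain

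$$|\nabla_yf(x+s,y')-\nabla_yf(x+Ps,y')|\le2M^2|s|^2,$$

$$|F(x+s,y')-F(x+Ps,y')|\le2M^2|s|^2.$$

By (2.3), $|y(x+s)-y'|\le2M^2|s|^2$. So the left side of (2.2) is at most $(2M^3+2M^2)|s|^2$. ■

**Remark 2.4** The proof uses only the variational inequality for $y(x)$. It therefore covers several followers in Nash equilibrium, provided their stacked partial gradients are $1$-strongly monotone and satisfy (ii). Moreover, $m$ may be replaced by any positive upper bound on the rank of $J$. Both extensions carry over to Section 4.

## 3 Bilevel Direct Search Method

### 3.1 Poll sets

A *poll set* is a finite set $\mathcal D$ of nonzero vectors in the unit ball of $\mathbb R^n$.

**Definition 3.1** *A poll set $\mathcal D$ is $\varepsilon$-reliable for $\mathcal P(n,m,M)$ if, for every problem in the class, every point $x$ satisfying*

$$\mathcal F(x+\Delta d)\ge\mathcal F(x)\qquad\text{for all }d\in\mathcal D,\ \Delta\in(0,1]$$

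*is $\varepsilon$-stationary.*

We build such a set from images of low dimensional spheres. Random embeddings are a familiar tool for functions of low effective dimension [22]. Here one family of embeddings has to serve all subspaces $E$ at once. We use three published facts.

(F1) A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$ [19, Section 7.3].

(F2) Suppose a family of sets has $\ell$ real parameters, and membership is a fixed Boolean combination of $s$ polynomial inequalities of degree at most $d$ in the point and the parameters. Then its VC dimension is at most $2\ell\log_2(8eds)$ [10].

(F3) Consider a family of measurable sets of VC dimension at most $v$, where $v\ge2$, in a probability space, and let $0<\pi\le1/2$. Some set of at most $Cv\pi^{-1}\log(1/\pi)$ points meets every member of probability at least $\pi$ [15, Section 10.2].

**Lemma 3.2** *There is a family of at most $C^kn$ matrices $T_j\in\mathbb R^{n\times k}$ with $\|T_j\|\le1$ and the following property. Let $E$ be any $k$-dimensional subspace, with projector $P$. Call $j$ good if $PT_j:\mathbb R^k\to E$ is invertible and $\|PT_j\|\le14\sigma$. Then*

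$$\Omega_E:=\bigcup_{j\text{ good}}PT_j\,B(0,1)$$

*contains the ball of radius $\sigma$ about the origin of $E$.*

**Proof.** Let $U\in\mathbb R^{n\times k}$ have orthonormal columns $u_1,\dots,u_k$. Let $\mathcal S_U$ be the set of $G\in\mathbb R^{n\times k}$ such that $H=U^TG$ is invertible and

$$\|G\|\le14\sqrt n,\qquad\|H\|<14\sqrt k,\qquad|H^{-1}e_1|<1/\sqrt k.$$

We first bound the Gaussian measure of $\mathcal S_U$. Let $G$ be standard Gaussian. Let $w$ be a unit vector orthogonal to rows $2,\dots,k$ of $H$, chosen as a function of those rows. Put

$$\xi=u_1^TGw,\qquad G'=G-\xi u_1w^T.$$

Then $\xi$ is standard normal and independent of $G'$. Also $Hw=\xi e_1$, so almost surely $|H^{-1}e_1|=1/|\xi|$.

By (F1), $\mathbb E\|G'\|\le3\sqrt n$ and $\mathbb E\|U^TG'\|\le3\sqrt k$. With probability at least $1/2$, we thus have both $\|G'\|\le12\sqrt n$ and $\|U^TG'\|\le12\sqrt k$. Independently, $\sqrt k<|\xi|<2\sqrt k$ with probability at least $2\sqrt{k/(2\pi)}\,e^{-2k}\ge e^{-2k}$. These events together imply $G\in\mathcal S_U$. Hence $\mathcal S_U$ has measure at least $e^{-2k}/2$.

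Next we bound the VC dimension of the family $\{\mathcal S_U\}$. The condition on $\|G\|$ does not involve $U$ and cannot increase it. The other conditions say that the $k$ leading principal minors of $196kI-H^TH$ are positive and that $k|\operatorname{adj}(H)e_1|^2<(\det H)^2$. These are $k+1$ inequalities of degree at most $4k$ in $(U,G)$. By (F2), the VC dimension is at most $Cnk\log(2k)$.

By (F3), some family of at most $C^kn$ matrices $G_j$ meets every $\mathcal S_U$. Discard those of norm greater than $14\sqrt n$, and put $T_j=G_j/(14\sqrt n)$. Given a unit vector $u\in E$, extend it to an orthonormal basis $U$ of $E$ with $u_1=u$. If $G_j\in\mathcal S_U$, then $j$ is good and $PT_jB(0,1)$ contains the segment from $0$ to $\sigma u$. ■

For $0<\eta\le1$, let $\mathcal N_\eta$ be a maximal $\eta$-separated subset of the unit sphere of $\mathbb R^k$. Comparing volumes in a shell of width $\eta$ gives $\#\mathcal N_\eta\le2k(1+2/\eta)^r\le(12/\eta)^r$. Our poll set is

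$$\mathcal D_\eta=\{T_jv:\ \text{all }j,\ v\in\mathcal N_\eta\}\setminus\{0\},\qquad\#\mathcal D_\eta\le n(C/\eta)^r.\tag{3.1}$$

It depends only on $n$, $m$ and $\eta$.

### 3.2 The algorithm

We use the upper level algorithm of [23] with a fixed poll set, the forcing function $t^2$, and no step expansion. The follower's tolerance is tied to the step length.

---

**Algorithm 1:** Direct search for the leader.

**input:** a poll set $\mathcal D$ and a tolerance $\Delta_{\rm tol}\in(0,1]$.

**output:** a decision of the leader.

**Initialization:** Set $x_0=0$ and $\Delta_0=1$.

**Algorithm:** For $i=0,1,2,\dots$

**Step 1.** At $x_i$ and at each trial point $x_i+\Delta_id$, $d\in\mathcal D$, obtain a response $\bar y(x)\in\mathcal Y$ with $|\bar y(x)-y(x)|\le\Delta_i^2/(4M)$. Put $\bar{\mathcal F}(x)=F(x,\bar y(x))$.

**Step 2. Successful iteration:** If $\bar{\mathcal F}(x_i+\Delta_id)<\bar{\mathcal F}(x_i)-\Delta_i^2$ for some $d\in\mathcal D$, set $x_{i+1}=x_i+\Delta_id$ and $\Delta_{i+1}=\Delta_i$.

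**Step 3. Unsuccessful iteration:** Otherwise, **return** $x_i$ if $\Delta_i\le\Delta_{\rm tol}$. If not, set $x_{i+1}=x_i$ and $\Delta_{i+1}=\Delta_i/2$.

---

We count responses, and leave open how the follower computes them.

## 4 Convergence Analysis

Diouane et al. [7, proof of Theorem 3.1] locate an approximately stationary point inside a sphere of $\mathbb R^n$ that has been polled densely. We replace that sphere by the boundary of $\Omega_E$, which the projections of our directions cover.

**Proposition 4.1** *Let Assumption 2.1 hold and let $\Delta>0$. Suppose that $\mathcal F(x+\Delta d)\ge\mathcal F(x)-2\Delta^2$ for all $d\in\mathcal D_\eta$. Then $x$ is $(\sqrt2\Delta,\sqrt2a)$-near-stationary, where $a=K(14\eta+5\Delta/\sigma)$.*

**Proof.** Take $E$ and $P$ from Lemma 2.3. Minimize

$$\phi(s)=\mathcal F(x+s)+a|Ps|+a|s-Ps|$$

over the compact set

$$Z=\{s:\ Ps\in\Delta\Omega_E,\ |s-Ps|\le\Delta\}.$$

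Since $14\sigma\le1$, we have $|s|^2\le2\Delta^2$ on $Z$. We show that no minimizer lies on the boundary of $Z$.

Suppose first that $Ps=\Delta e$, with $e$ on the boundary of $\Omega_E$ in $E$. Then $|e|\ge\sigma$ by Lemma 3.2. Since $\Omega_E$ is a finite union of closed ellipsoids, $e=PT_jv$ for some good $j$ and some unit vector $v$. Hence some $d\in\mathcal D_\eta$ satisfies $|Pd-e|\le14\sigma\eta$. Applying (2.2) to $s$ and to $\Delta d$ gives

$$\mathcal F(x+s)\ge\mathcal F(x+\Delta d)-14K\sigma\eta\Delta-3K\Delta^2\ge\mathcal F(x)-14K\sigma\eta\Delta-4K\Delta^2.$$

Since $a|Ps|\ge14K\sigma\eta\Delta+5K\Delta^2$, we get $\phi(s)>\phi(0)$.

Suppose next that $|s-Ps|=\Delta$. Then $Ps\in Z$ and $\phi(s)-\phi(Ps)\ge a\Delta-2K\Delta^2>0$.

A minimizer $s^*$ is therefore interior. The two penalty terms together are $\sqrt2a$-Lipschitz, so $0\in\partial\mathcal F(x+s^*)+B(0,\sqrt2a)$. ■

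**Theorem 4.2** *Let $0<\varepsilon\le1$, $\eta=\varepsilon/(42K)$ and $\Delta_{\rm tol}=\varepsilon\sigma/(15K)$.*

(a) *The set $\mathcal D_\eta$ has at most $n(C/\varepsilon)^r$ elements and is $\varepsilon$-reliable for $\mathcal P(n,m,M)$.*

(b) *On every problem in $\mathcal P(n,m,M)$, Algorithm 1 with $\mathcal D_\eta$ returns an $(\varepsilon,\varepsilon)$-near-stationary point. It uses at most $Cn/(r\varepsilon^2)$ iterations and at most $n^2(C/\varepsilon)^{r+2}$ responses.*

**Proof.** For $\Delta\le\Delta_{\rm tol}$, the quantities in Proposition 4.1 satisfy $\sqrt2\Delta\le\varepsilon$ and $\sqrt2a\le2\sqrt2\varepsilon/3<\varepsilon$.

(a) The size is given by (3.1). For a point $x$ as in Definition 3.1, let $\Delta\downarrow0$ in Proposition 4.1. Then $x$ is a limit of $\varepsilon$-stationary points. The graph of $\partial\mathcal F$ is closed, so $x$ is $\varepsilon$-stationary.

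(b) Every value in Step 1 has error at most $\Delta_i^2/4$. A successful iteration therefore decreases $\mathcal F$ by at least $\Delta_i^2/2\ge\Delta_{\rm tol}^2/8$. So there are at most $8M/\Delta_{\rm tol}^2$ successful iterations. There are at most $2+\log_2(1/\Delta_{\rm tol})$ unsuccessful ones. This gives both counts.

At the last iteration, $\Delta_i\le\Delta_{\rm tol}$ and $\mathcal F(x_i+\Delta_id)\ge\mathcal F(x_i)-\frac32\Delta_i^2$ for all $d\in\mathcal D_\eta$. Proposition 4.1 applies. ■

## 5 Lower Bounds

In this section $M_0$ is a sufficiently large absolute constant, and all responses are exact.

### 5.1 Case I: A fixed poll set

The first lemma uses Šidák's inequality in the manner of Gluskin [9]. The inequality states that $\mathbb P(|X_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le a_i)$ for every centered Gaussian vector $X$ [18]. For $a>0$, put

$$\Lambda(a)=-\log(1-e^{-a^2/2})=\sum_{j\ge1}\frac{e^{-ja^2/2}}j.$$

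**Lemma 5.1** *Let $V\subset\mathbb R^n$ be a subspace of dimension $\nu\ge1$. Let $|d_i|\le1$ and $a_i>0$ for $i=1,\dots,N$, with $\sum_i\Lambda(a_i)\le\nu$. Then some unit vector $g\in V$ satisfies $|\langle g,d_i\rangle|\le5a_i/\sqrt\nu$ for all $i$.*

**Proof.** Let $\gamma$ be standard Gaussian in $V$. We have $\mathbb P(|\langle\gamma,d_i\rangle|>a_i)\le e^{-a_i^2/2}$. So all the inequalities $|\langle\gamma,d_i\rangle|\le a_i$ hold with probability at least $e^{-\nu}$. On the other hand,

$$\mathbb P(|\gamma|^2\le\nu/25)\le e^{12\nu/25}\,\mathbb Ee^{-12|\gamma|^2}=e^{12\nu/25}5^{-\nu}<e^{-\nu}.$$

Thus some $\gamma$ satisfying all the inequalities has $|\gamma|>\sqrt\nu/5$. Take $g=\gamma/|\gamma|$. ■

**Lemma 5.2** *Let $\beta>0$, and let $\mathcal D$ be a poll set with $N\le n(720\beta)^{-r}$ elements. There are $A\in\mathbb R^{r\times n}$ with $\|A\|\le1$ and a unit vector $g\in\ker A$ such that*

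$$\sqrt2\,\beta\,|\langle g,d\rangle|\le|Ad|\qquad\text{for all }d\in\mathcal D.$$

**Proof.** The claim is homogeneous in $d$, so assume $|d|=1$. Put $t=60\beta$, so that $Nt^r\le n12^{-r}$. For a standard Gaussian vector $X\in\mathbb R^r$ and $j\ge1$,

$$\mathbb Ee^{-j|X|^2/(2t^2)}=(1+j/t^2)^{-r/2}\le t^rj^{-1/2}.\tag{5.1}$$

Suppose that $n\ge2r$. Let $\Gamma$ be a standard Gaussian $r\times n$ matrix. By (5.1),

$$\mathbb E\sum_{d\in\mathcal D}\Lambda(|\Gamma d|/t)\le Nt^r\sum_{j\ge1}j^{-3/2}\le n/4.$$

So the sum is at most $n/2$ with probability at least $1/2$. By (F1), $\|\Gamma\|\le6\sqrt n$ with probability at least $2/3$. Fix $\Gamma$ with both properties and put $A=\Gamma/(6\sqrt n)$. The kernel of $A$ has dimension $\nu\ge n/2$. Lemma 5.1 gives a unit vector $g$ in it with

$$t|\langle g,d\rangle|\le5|\Gamma d|/\sqrt\nu\le30\sqrt2\,|Ad|,$$

which is the claim.

Suppose that $n<2r$. Then $Nt^r<1$. Let $g$ and the rows of $A$ be $r+1$ rows of a uniformly random orthogonal matrix. For each $d$, the ratio $|Ad|/|\langle g,d\rangle|$ has the law of $|X|/|\xi|$, with $\xi$ standard normal and independent of $X$. By (5.1), it is less than $t$ with probability at most $t^r$. A union bound completes the proof. ■

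**Theorem 5.3** *Let $0<\varepsilon\le1/3$, and let $\mathcal D$ be a poll set with at most $n(2160\varepsilon)^{-r}$ elements. There is a problem in $\mathcal P(n,m,M_0)$, with quadratic $f$ and with compact level sets of $\mathcal F$, such that*

$$\mathcal F(\Delta d)\ge\mathcal F(0)\qquad\text{for all }d\in\mathcal D,\ \Delta\in(0,1],$$

*although $B(0,1/2)$ contains no $\varepsilon$-stationary point.*

**Proof.** Take $A$ and $g$ from Lemma 5.2 with $\beta=3\varepsilon$. We use $r$ follower variables and fix any others at zero. Let $\mathcal K=\{(u_1,u')\in\mathbb R^r:|u'|\le u_1\}$, which is $[0,\infty)$ if $r=1$. Define

$$\mathcal Y=\mathcal K\cap B(0,1),\qquad f(x,y)=\tfrac12|y-Ax|^2,$$

$$F(x,y)=\arctan\big(2y_1-(Ax)_1+\beta\langle g,x\rangle\big)+\sqrt{1+(|x|-1)_+^2}-1.$$

Assumption 2.1 holds with an absolute constant, and $\mathcal F$ is coercive.

For $|x|\le1$, the response is the projection of $u=Ax$ onto $\mathcal K$. Its first coordinate is $u_1$ if $u\in\mathcal K$, zero if $u\in-\mathcal K$, and $(u_1+|u'|)/2$ otherwise. Hence

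$$\mathcal F(x)=\arctan\big(\max\{|u_1|,|u'|\}+\beta\langle g,x\rangle\big)\qquad(|x|\le1).$$

The maximum is at least $|Ax|/\sqrt2$, so Lemma 5.2 gives $\mathcal F(\Delta d)\ge0=\mathcal F(0)$.

Since $Ag=0$, the derivative of $\mathcal F$ along $g$ exists and is continuous in the open unit ball. On $B(0,1/2)$ the argument of the arctangent has modulus at most $1$, so this derivative is at least $\beta/2$. Every Clarke subgradient $\xi$ there satisfies $\langle\xi,g\rangle\ge\beta/2>\varepsilon$. ■

Thus every fixed finite poll set, however large its cosine measure, stalls at a nonstationary point of some problem. Convergence to exact stationary points, as in [23, Theorem 4.7], requires poll sets that vary.

**Corollary 5.4** *Let $M\ge M_0$ and $0<\varepsilon\le1/3$.*

(a) *The least size of an $\varepsilon$-reliable poll set for $\mathcal P(n,m,M)$ lies between $n(c/\varepsilon)^r$ and $n(C/\varepsilon)^r$.*

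(b) *Suppose that Algorithm 1, with some $\mathcal D$ and $\Delta_{\rm tol}$, returns a $(1/2,\varepsilon)$-near-stationary point on every problem in the class. Then on some problem it uses at least $n^2(c/\varepsilon)^{r+2}/\log(1/\varepsilon)$ responses.*

**Proof.** Part (a) combines Theorems 4.2 and 5.3.

For (b), put $N=\#\mathcal D$. Theorem 5.3 gives $N/n>(2160\varepsilon)^{-r}$. Apply Lemma 5.1 with $V=\mathbb R^n$ and $a_i^2=2\log(1+N/n)$, for which $\Lambda(a_i)=\log(1+n/N)\le n/N$. We obtain a unit vector $g$ with $|\langle g,d\rangle|\le\kappa$ on $\mathcal D$, where $\kappa^2=50\log(1+N/n)/n$.

Let $F(x,y)=\arctan(3\varepsilon\langle g,x\rangle)$, with a trivial follower. Every $(1/2,\varepsilon)$-near-stationary point satisfies $3\varepsilon|\langle g,x\rangle|\ge\sqrt2-1/2>1/2$. A successful step has $\Delta^2<3\varepsilon\kappa\Delta$, so it changes $3\varepsilon\langle g,x\rangle$ by at most $9\varepsilon^2\kappa^2$. The number of responses is therefore at least

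$$\frac N{18\varepsilon^2\kappa^2}=\frac{n^2}{900\varepsilon^2}\cdot\frac{N/n}{\log(1+N/n)}.$$

The function $u/\log(1+u)$ is increasing, and $\log(1+(2160\varepsilon)^{-r})\le r\log(1/\varepsilon)$. The factor $r\le2^r$ is absorbed into $c$. ■

### 5.2 Case II: An arbitrary method

We now allow any randomized method. It knows $F$ and $f$, chooses points $x$ adaptively, and observes the whole vector $y(x)$. Only the feasible set $\mathcal Y$ is private to the follower.

**Theorem 5.5** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $p=\min\{n,m-1\}\ge2$ and $0<\varepsilon\le\varepsilon_0$. There are a function $F\in C^\infty$ and a quadratic $f$ such that, for every randomized method using at most $(c/\varepsilon)^{p-1}$ responses, some set $\mathcal Y$ satisfies:*

(i) *the resulting problem belongs to $\mathcal P(n,m,M_0)$;*

(ii) *with probability at least $5/8$, the output is not $(1/100,\varepsilon)$-near-stationary.*

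By ignoring leader variables and fixing follower variables at zero, we may assume that $n=p$ and $m=p+1$.

The plan of hiding the vertex of a cone and attaching a hidden channel to it is due to Kornowski and Shamir [13]. Two further things are needed here. The channel must have angular width $O(\varepsilon)$, and the whole function must come from a projection onto a convex set with only one extra dimension.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Put

$$\theta(x)=\chi(2|x|),\qquad q(x)=x_1|x|.$$

For $x\ne0$ and $j\le3$, we have $\|D^jq(x)\|\le C|x|^{2-j}$. By homogeneity,

$$\langle\nabla\partial_1q(x),x\rangle=\partial_1q(x)=|x|+x_1^2/|x|\ge|x|.\tag{5.2}$$

Let $w_0=\mu q$, with $\mu>0$ so small that $\nabla w_0$ is $\frac1{10}$-Lipschitz. Call a function $w$ on $\mathbb R^p$ *admissible* if $\nabla w$ is $\frac1{10}$-Lipschitz and $w=w_0$ for $|x|\ge2$. The two objectives are

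$$f(x,y)=\tfrac12|y-(x,0)|^2,$$

$$F(x,y)=\chi(|x|/2)\,(y_1-x_1/2)+\big(1-\chi(|x|/2)\big)\,\partial_1w_0(x).$$

**Lemma 5.6** *For every admissible $w$ there is a set $\mathcal Y_w$ for which the problem belongs to $\mathcal P(p,p+1,M_0)$ and $\mathcal F=\partial_1w$. If two admissible functions agree near $x$, their responses at $x$ are equal.*

**Proof.** Put $\Phi(x)=|x|^2/4+w(x)$. This function is $\frac25$-strongly convex and has a $\frac35$-Lipschitz gradient. Its conjugate $\Phi^*$ is therefore $\frac53$-strongly convex, with Lipschitz gradient $(\nabla\Phi)^{-1}$. Comparison with $w_0$ on the sphere $|x|=2$ gives $|\nabla w(0)|\le\frac25$. Hence

$$|\nabla\Phi(x)|<3\qquad\text{for }|x|\le4.\tag{5.3}$$

On $B(0,3)$, both $\Phi^*$ and $\nabla\Phi^*$ are bounded by absolute constants. We can thus choose an absolute constant $C'$ such that

$$\varphi(u)=\Phi^*(u)-|u|^2/2+C'$$

satisfies $\varphi\ge1$ and $\frac43\varphi\ge|\nabla\varphi|^2$ on this ball. Along any unit speed segment in the ball, $\varphi''\ge\frac23$ almost everywhere, so $2\varphi\varphi''\ge(\varphi')^2$. Consequently $\sqrt{2\varphi}$ is convex there. Let $C''$ be an absolute upper bound for it, and define the compact convex set

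$$\mathcal Y_w=\{(u,t):\ |u|\le3,\ \sqrt{2\varphi(u)}\le t\le C''\}.$$

The follower takes $t=\sqrt{2\varphi(u)}$ and minimizes $\Phi^*(u)-\langle x,u\rangle$ over $|u|\le3$.

If $|\nabla\Phi(x)|\le3$, then $u=\nabla\Phi(x)$ and $\Phi^*(u)=\langle x,u\rangle-\Phi(x)$. The response is then determined by $x$, $w(x)$ and $\nabla w(x)$.

Otherwise $u$ lies on the sphere $|u|=3$. By (5.3), $(\nabla\Phi)^{-1}$ maps this sphere into $\{|x|>4\}$, where $w=w_0$. So the restriction of $\Phi^*$ to the sphere does not depend on $w$, and neither does the response.

For $|x|\le4$, (5.3) gives $y_1(x)-x_1/2=\partial_1w(x)$. Since $w=w_0$ for $|x|\ge2$, we get $\mathcal F=\partial_1w$ everywhere. Conditions (i)–(iii) of Assumption 2.1 follow from the formulas for $f$ and $F$ and from $|y_1|\le3$. Condition (iv) holds because $|\mathcal F|\le1$ on $B(0,2)$ and $\mathcal F\ge0$ outside it. ■

Next we hide the vertex of $q$. Fix an integer $Q\ge1$ and a small absolute constant $\lambda\le1/100$. Put $\delta_j=(\lambda/(8Q))^j$ and $a_0=0$. Take any points $a_{j+1}\in B(a_j,\lambda\delta_j)$, and let $B_j=B(a_j,\delta_j)$. Define $q_0=q$ and

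$$q_{j+1}(x)=q_j(x)+\theta\Big(\frac{x-a_j}{\delta_j}\Big)\big[q(x-a_{j+1})-q(x-a_j)\big].$$

We have $B_{j+1}\subset B(a_j,2\lambda\delta_j)$. By induction,

$$q_{j+1}=q(\cdot-a_{j+1})\ \text{ on }B(a_j,\delta_j/2),\qquad q_i=q_j\ \text{ outside }B_j\ \text{ for }i\ge j.\tag{5.4}$$

**Lemma 5.7** *If $\lambda$ is small enough, each $q_i$ is $C^1$ and is smooth away from $a_i$. Moreover, for an absolute constant $C_1\ge1$ and all $x\ne a_i$,*

$$\|\nabla^2q_i(x)\|\le C_1,\qquad\langle\nabla\partial_1q_i(x),x-a_i\rangle\ge\tfrac12|x-a_i|.$$

**Proof.** If $|x-a_j|<\delta_j/2$ for all $j<i$, then $q_i=q(\cdot-a_i)$ near $x$, and (5.2) applies.

Otherwise, let $j<i$ be the first index with $|x-a_j|\ge\delta_j/2$. By (5.4), near $x$ we have $q_i=q_{j+1}$ and $q_j=q(\cdot-a_j)$. On the annulus $\delta_j/2\le|x-a_j|\le\delta_j$, the derivative of order $l\le2$ of $q(\cdot-a_{j+1})-q(\cdot-a_j)$ has norm at most $C\lambda\delta_j^{2-l}$. Beyond the annulus the cutoff vanishes. Hence

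$$\|\nabla^2q_i(x)-\nabla^2q(x-a_j)\|\le C\lambda.$$

Also $|a_i-a_j|\le4\lambda|x-a_j|$. By (5.2), the inner product in the statement is at least $(1-C\lambda)|x-a_j|$. For small $\lambda$ this is at least $|x-a_i|/2$. ■

We now attach the channel. Write $a=a_Q$ and $x=(x',x_p)$. For $v$ in the unit ball of $\mathbb R^{p-1}$, define the cone

$$\mathcal C(v,t)=\Big\{x:\ x_p>a_p,\ \Big|\frac{x'-a'}{x_p-a_p}-v\Big|\le t\Big\},$$

where $(a',a_p)$ denotes the same splitting of the coordinates of $a$. Put $\alpha=1/(8C_1)$.

**Lemma 5.8** *There are absolute constants $c_0>0$ and $\tau_0\in(0,1/250]$ with the following property. Let $0<\tau\le\tau_0$ and $\mu=c_0\alpha\tau$. Then every $w_j:=\mu q_j$ is admissible, and for each $v$ there is an admissible $w$ such that:*

(a) *$w=w_Q$ near every point outside $B_Q\cup\mathcal C(v,14\tau)$;*

(b) *every $(\mu/8)$-stationary point $x$ of $\partial_1w$ satisfies $x\in\mathcal C(v,14\tau)$ and $|x-a|\ge1/2$.*

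**Proof.** A localized change of $w$ that digs a channel in $\partial_1w$ must also raise a ridge beside it. We keep the ridge narrow far from $a$, where it has to stay hidden. Near $a$ we make it wide and low, so that it creates no stationary point.

*Step 1: Construction.* Let $L\ge2$ be a constant to be fixed, and put $\rho=\delta_Q/(20L)$. Use the coordinates

$$z=x'-a'-(x_p-a_p)v,\qquad s=x_p-a_p+\rho.$$

The linear part of this change and its inverse have norm at most $2$, and $\partial/\partial x_1=\partial/\partial z_1$. The point $a$ has coordinates $(0,\rho)$. Let $a^-$ be the point with coordinates $(0,0)$.

For $\zeta\in\mathbb R^{p-1}$ and $\ell\in\{3,1/\tau\}$, put

$$\omega(\zeta)=(1-|\zeta|^2)_+^3,\qquad\Psi_\ell(\zeta)=-\int_0^\infty\chi(t/\ell)\,\omega(\zeta-te_1)\,dt.$$

The function $\Psi_\ell$ is supported in $|\zeta|\le2\ell+1$. The integrand lives on an interval of length at most $2$, so the derivatives of $\Psi_\ell$ of order at most two are bounded by $C$. Integration by parts gives

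$$\partial_1\Psi_\ell=-\omega+S_\ell,\qquad S_\ell(\zeta)=-\frac1\ell\int_\ell^{2\ell}\chi'(t/\ell)\,\omega(\zeta-te_1)\,dt\ge0.$$

On the support of $S_\ell$ we have $\ell-1\le\zeta_1\le2\ell+1$ and $|\zeta-\zeta_1e_1|\le1$. Both $S_\ell$ and $|\nabla S_\ell|$ are at most $C/\ell$. A second integration by parts gives $|\partial_1S_\ell|\le C/\ell^2$. Therefore

$$S_\ell+|\langle\zeta,\nabla S_\ell\rangle|\le C/\ell.\tag{5.5}$$

For $s>0$, put $\zeta=z/(\tau s)$ and

$$W_\ell=(\tau s)^2\Psi_\ell(\zeta),\qquad V=\tau s\,\omega(\zeta),\qquad V_\ell=\tau s\,S_\ell(\zeta).$$

Extend these functions by zero for $s\le0$. With $\vartheta(s)=\chi(s/(L\rho))$, define

$$W=\vartheta W_{1/\tau}+(1-\vartheta)W_3,\qquad w=c_0\big(\alpha\tau q_Q+\theta(x-a)W\big).$$

*Step 2: Admissibility and support.* On the support of $W_\ell$ we have $\tau|\zeta|\le3$. Differentiation gives $\|D^lW_\ell\|\le Cs^{2-l}$ for $s>0$ and $l\le2$. Also $|\vartheta^{(l)}(s)|\le Cs^{-l}$, with $C$ independent of $L$. Thus $w$ is $C^1$, and it is $C^2$ away from $a$ and $a^-$, with Hessian norm at most $Cc_0$. For small $c_0$, the function $w$ and all the $w_j$ are admissible.

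The part of the support of $W$ with $s\le2L\rho$ lies within $16L\rho<\delta_Q$ of $a$. On the remaining part, $|z|\le7\tau s\le14\tau(x_p-a_p)$. This proves (a).

*Step 3: The ridges.* On the open ball $|x-a|<1/2$ we have $\partial_1w=c_0h$, where

$$h=\alpha\tau\,\partial_1q_Q-V+(1-\vartheta)V_3+\vartheta V_{1/\tau}.$$

Consider the radial derivative

$$\mathcal R=\langle x-a,\nabla_x\rangle=\langle z,\nabla_z\rangle+(s-\rho)\partial_s.$$

Since $V_\ell$ is homogeneous of degree one in $(z,s)$, (5.5) gives

$$\mathcal RV_\ell=V_\ell-\rho\,\partial_sV_\ell\ge-C\rho\tau/\ell.$$

The term $(1-\vartheta)V_3$ is supported in $s\ge L\rho$. There $|x-a|\ge(L-1)\rho$ and $\mathcal R(1-\vartheta)\ge0$. Hence

$$\mathcal R\big[(1-\vartheta)V_3\big]\ge-\frac{C\tau}{L-1}|x-a|.$$

On the support of $V_{1/\tau}$ we have $|z|\ge s/2$, so $\rho\le|s-\rho|+2|z|\le5|x-a|$. Moreover $|\vartheta'|V_{1/\tau}\le C\tau^2$. Hence

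$$\mathcal R\big[\vartheta V_{1/\tau}\big]\ge-C\tau^2|x-a|.$$

Choose $L$ large and $\tau_0$ small, so that these two lower bounds add up to at least $-\alpha\tau|x-a|/8$.

*Step 4: Subgradients.* Since $\langle\zeta,\nabla\omega\rangle\le0$, we have for $s>0$

$$\partial_sV\ge\tau\omega,\qquad\mathcal RV=V-\rho\,\partial_sV\le\tau(s-\rho)\omega.$$

Let $|x-a|<1/2$ and $x\notin\{a,a^-\}$, so that $h$ is $C^1$ near $x$. At least one of the following cases occurs.

1. Suppose $s<\rho$, or $s>0$ and $\omega(\zeta)\le\alpha/8$. Then $\mathcal RV\le\alpha\tau|x-a|/8$. Lemma 5.7 and Step 3 give $\mathcal Rh\ge\alpha\tau|x-a|/4$.
2. Suppose $s>0$ and $\omega(\zeta)\ge1/2$. Both ridges vanish near $x$, since they require $|\zeta|\ge2$. So $\langle\nabla h,(v,1)\rangle=\partial_sh\le2C_1\alpha\tau-\tau/2=-\tau/4$.
3. Suppose $s>0$ and $\alpha/8<\omega(\zeta)<1/2$. Again the ridges vanish. The quantity $|\nabla_zV|=|\nabla\omega(\zeta)|$ is at least a positive absolute constant, while the gradient of $\alpha\tau\partial_1q_Q$ has norm at most $\tau/8$. So $|\nabla h|\ge\tau$ if $\tau_0$ is small.

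In every case $|\nabla h|\ge\alpha\tau/4$.

The inequality of case 2 holds throughout a punctured neighborhood of $a$, and that of case 1 holds throughout a punctured neighborhood of $a^-$. Both pass to limits and to convex combinations of limiting gradients. So every Clarke subgradient of $h$ at $a$ or $a^-$ also has norm at least $\alpha\tau/4$.

Thus all Clarke subgradients of $\partial_1w$ on $|x-a|<1/2$ have norm at least $\mu/4$. If $|x-a|\ge1/2$ and $x\notin\mathcal C(v,14\tau)$, then (a) and Lemma 5.7 give $|\nabla\partial_1w(x)|\ge\mu/2$. This proves (b). ■

**Proof of Theorem 5.5.** Put $\tau=8\varepsilon/(c_0\alpha)$, so that $\mu/8=\varepsilon$, and choose $\varepsilon_0$ to ensure $\tau\le\tau_0$. Let

$$Q=\big\lfloor(14\tau)^{-(p-1)}/8\big\rfloor.$$

Then $Q\ge2$ and $Q-1\ge(448\tau)^{-(p-1)}=(c/\varepsilon)^{p-1}$.

First consider a deterministic method. We may assume that it asks for exactly $Q-1$ responses, and we call its output the $Q$-th query. Draw each $a_{j+1}$ uniformly from $B(a_j,\lambda\delta_j)$. Independently, draw $v$ uniformly from the unit ball. Run the method on $\mathcal Y_w$, with $w$ from Lemma 5.8.

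Let $x^j$ be the $j$-th query that the method makes when it is run on $\mathcal Y_{w_{j-1}}$ instead. This point depends only on $a_1,\dots,a_{j-1}$. Comparing volumes gives

$$\mathbb P(x^j\in B_j)\le\frac1{8Q},\qquad\mathbb P\big(x^j\in\mathcal C(v,14\tau)\big)\le(14\tau)^{p-1}\le\frac1{8Q},$$

and $\mathbb P(x^Q\in\mathcal C(v,1/8))\le1/8$. With probability at least $5/8$, none of these events occurs for any $j\le Q$. Assume this from now on.

By (5.4) and Lemma 5.8(a), the functions $w,w_j,w_{j+1},\dots,w_Q$ agree near $x^j$. By Lemma 5.6, they give the same response there. Induction on $j$ now shows that the runs on $w$ and on every $w_i$ with $i\ge j-1$ all begin with $x^1,\dots,x^j$. In particular, the actual output is $x^Q$, which lies outside $\mathcal C(v,1/8)$.

By Lemma 5.8(b), every $\varepsilon$-stationary point has the form $a+t(u,1)$, with $|u-v|\le14\tau\le0.056$ and $t\ge1/3$. Moving it by at most $1/100$ changes the slope $u$ by at most

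$$\frac{(1+|u|)/100}{1/3-1/100}<0.065.$$

All $(1/100,\varepsilon)$-near-stationary points therefore lie in $\mathcal C(v,1/8)$, and the method fails.

For a randomized method, apply this argument to each value of its random seed and average. Some fixed $w$ then gives failure probability at least $5/8$. ■

When $m>n$, the exponent in Theorem 5.5 is $n-1$. It cannot be increased, as the trapping technique of Bubeck and Mikulincer [2] shows (see also [11]). We include the short argument for Lipschitz functions.

**Proposition 5.9** *For fixed $n$ and $M$, and $0<\varepsilon\le1/3$, a deterministic method finds an $(\varepsilon,\varepsilon)$-near-stationary point of every problem in $\mathcal P(n,m,M)$ with $O(\varepsilon^{-(n-1)}\log^n(1/\varepsilon))$ exact responses.*

**Proof.** Maintain a box, a point $x$ in it, and a number $b\le\varepsilon$ such that

$$\mathcal F(z)+b|z-x|>\mathcal F(x)\qquad\text{for all }z\text{ on the boundary of the box}.$$

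This holds initially for $[-4M/\varepsilon,4M/\varepsilon]^n$, $x=0$ and $b=\varepsilon/2$.

Let $l$ be the longest side length. Take the two cross sections that divide this side into thirds, and evaluate $\mathcal F$ on an $\eta l$-net of each. This costs $O(\eta^{-(n-1)})$ responses. Let $x^+$ minimize $\mathcal F(z)+b|z-x|$ among $x$ and the net points. By the triangle inequality, $\mathcal F(z)+b|z-x^+|\ge\mathcal F(x^+)$ on the nets, and the same holds strictly on the old boundary.

Discard the outer third farther from $x^+$. The new face is at distance at least $l/6$ from $x^+$. Passing from the net to the whole face loses less than $2K\eta l$. So the invariant holds for $x^+$ with $b+12K\eta$ in place of $b$.

After $T=O(\log(1/\varepsilon))$ steps the box has diameter at most $\varepsilon$. The choice $\eta=\varepsilon/(24KT)$ keeps $b\le\varepsilon$. A minimizer of $\mathcal F(z)+b|z-x|$ over the final box is interior, hence $\varepsilon$-stationary, and it is within $\varepsilon$ of $x$. ■

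## 6 Conclusions

Under Assumption 2.1 and for $n>m$, bilevel direct search does not need to cover the leader's unit sphere. A fixed set of $n(C/\varepsilon)^m$ directions suffices, and this size is optimal up to the value of $C$. For a fixed follower dimension, the number of responses is then polynomial in $n$ and $1/\varepsilon$. For $m\ge3$, no method based on responses can lower the exponent of $1/\varepsilon$ below $m-2$.

Two questions are left open. For $n>m\ge3$, we have located the optimal exponent for arbitrary methods only between $m-2$ and $m+2$. Also, our poll sets come from a probabilistic existence argument, and we do not have an explicit construction of the same size.
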